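\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Myopic Probabilistic Certificate for Long-term Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the probabilistic safety certificate of Wang, Jing, Kurniawan, Chern, and Nakahira for controlled diffusions. Their theorem says that a myopic constraint on the control keeps the expected long-term safe probability from falling below a threshold that it initially exceeds. The constraint involves an increasing concave function $\alpha$ with $\alpha(0)\le 0$. We replace $\alpha$ by a line that lies above it before taking any expectation. The theorem then follows from It\^o's lemma and bounded convergence. Like the original work, we assume that the closed loop has a solution for all time and that It\^o's lemma applies to the safe probability. We need neither monotonicity of $\alpha$ nor differentiability in time of the expected safe probability, and we obtain an explicit exponential lower bound.
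\end{abstract}

\section{Introduction}

A controller for a stochastic system must react quickly, yet the risk that it has to limit builds up over a long horizon. Wang \emph{et al.}~\cite{wang2021} reconcile these demands by placing a barrier-type constraint on the long-term safe probability $\F$ itself. Their main result~\cite[Theorem~1]{wang2021} states that, along the controlled state $Z_t$, this constraint keeps $\mE[\F(Z_t)]$ at or above a prescribed level $1-\epsilon$, provided that $\F$ starts above that level. Two features of the problem allow a proof of a few lines.

\textit{Feature 1: The constraint implies a linear one.} The constraint is written with a concave function $\alpha$ such that $\alpha(0)\le0$. Any such function lies below a line through the origin, and a linear drift inequality can be integrated with an exponential weight.

\textit{Feature 2: The certificate is bounded.} Since $\F$ is a probability, the noise term can be removed by stopping and passing to the limit. No moment estimate is required for the state, the control, or the derivatives of $\F$.

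\subsection{Related Work}

We group the closest arguments into three approaches.

\textit{Approach A: a differential inequality for the mean.} The proof in~\cite{wang2021} has three stages. It first splits the sample space according to whether $\F(Z_t)<1-\epsilon$, applies Jensen's inequality on each part, and recombines the parts by concavity. It then differentiates $\mE[\F(Z_t)]$ using Dynkin's formula. Finally, a separate lemma rules out a crossing of the threshold by contradiction. The extended version~\cite{wang2024} uses the same argument, and we know of no other proof of the continuous-time theorem. A single use of Jensen's inequality would shorten the first stage but leave the other two in place.

\textit{Approach B: discrete-time analogues.} A discrete-time certificate with a concave rate function appears in~\cite[Theorem~2]{wang2025}. The discrete-time counterpart of the case $\alpha\equiv0$ is proved by induction in~\cite[Theorem~3.2]{jing2025}, and a version for systems with memory is obtained from a submartingale in~\cite[Theorem~1]{zhang}. These results do not cover continuous time.

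\textit{Approach C: exponential weights for linear conditions.} Turning a linear generator inequality into a super- or submartingale is a classical technique of stochastic stability theory~\cite{kushner}. In safety verification, exponential conditions are used in~\cite{kong} for deterministic systems and in~\cite{feng,xue} for diffusions. In particular, Feng \emph{et al.}~\cite{feng} multiply a barrier function by an exponential to obtain a supermartingale, and use stopping times to treat unbounded domains.

\subsection*{Contribution of this paper}

We observe that the theorem of~\cite{wang2021}, including its nonlinear case, falls under approach C. The exponential weight is borrowed from that literature, and the supporting line is the device behind the textbook proof of Jensen's inequality. Our contribution is to combine them, using the line on each path before averaging. In the setting of~\cite{wang2021}, where It\^o's lemma is applied to $\F$, this has three advantages.

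\subsubsection*{Advantage 1} Fewer steps. There is no splitting into events, no differentiation of an expectation, and no crossing lemma.

\subsubsection*{Advantage 2} Fewer hypotheses. The function $\alpha$ need not be monotone, $\mE[\F(Z_t)]$ need not be differentiable, and the initial safe probability may equal $1-\epsilon$.

\subsubsection*{Advantage 3} A stronger conclusion. In the mean, at least $e^{-ct}$ times the initial surplus over $1-\epsilon$ remains at time $t$, where $c$ is the right derivative of $\alpha$ at $0$.

\section{Preliminary}
\label{S:prelim}

We write $\R_+=[0,\infty)$ and $a\wedge b=\min\{a,b\}$. The one tool from stochastic calculus in our proof is It\^o's lemma~\cite[Section~3.3]{ks}. Let $dY_t=b_t\,dt+\Sigma_t\,dW_t$, where $W$ is a standard Wiener process, and let $c\in\R$. For a twice continuously differentiable function $V$, the lemma gives
\begin{equation}
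\label{eq:ito}
e^{ct}V(Y_t)=V(Y_0)+\int_0^t e^{cs}\big(D_s+cV(Y_s)\big)\,ds+M_t,
\end{equation}
where
\[
D_s=b_s\cdot\nabla V(Y_s)+\tfrac12\tr\big(\Sigma_s\Sigma_s^\intercal\Hess V(Y_s)\big)
\]
and $M$ is a local martingale with $M_0=0$. In particular, there are stopping times $\tau_k\uparrow\infty$ such that $\mE[M_{t\wedge\tau_k}]=0$ for all $t$ and $k$.

\section{Problem Statement}

We recall from~\cite{wang2021} the system in subsection~\ref{SS:system}, the safe probabilities in subsection~\ref{SS:prob}, and the goals in subsection~\ref{SS:goals}.

\subsection{Control System Description}
\label{SS:system}

The state $X_t\in\R^n$ and the input $U_t\in\R^m$ obey
\begin{equation}
\label{eq:system}
\begin{aligned}
dX_t&=\big(f(X_t)+g(X_t)U_t\big)\,dt+\sigma(X_t)\,dW_t,\\
U_t&=K_N(X_t,L_t,T_t),
\end{aligned}
\end{equation}
where the policy $K_N$ modifies a nominal controller $N$. The horizon $T_t$ is either $H$ or $H-t$, and the margin $L_t$ solves $\dot L_t=f_\ell(L_t)$. The closed loop is assumed to have a unique strong solution for all time. A barrier function $\phi$ defines the sets $\C(L)=\{x:\phi(x)\ge L\}$.

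The augmented state $Z_t=(T_t,L_t,\phi(X_t),X_t)\in\R^{n+3}$ starts at a given point $z$ and satisfies
\begin{equation}
\label{eq:augmented}
dZ_t=\big(\tilde f(Z_t)+\tilde g(Z_t)U_t\big)\,dt+\tilde\sigma(Z_t)\,dW_t .
\end{equation}
Here $\tilde f$, $\tilde g$, and $\tilde\sigma$ stack the coefficients of the four components. Their particular form plays no role below.

\subsection{Probabilistic Characterization of Safe Behaviours}
\label{SS:prob}

Let $\hat X$ be a trajectory started at $x$ and driven by either $N$ or $K_N$, as the designer chooses. The safe probability $\F(T,L,\phi(x),x)$ is the probability of one of the following events:
\begin{equation}
\label{eq:types}
\begin{aligned}
&\text{type I:} && \textstyle\min_{s\in[0,T]}\phi(\hat X_s)\ge L,\\
&\text{type II:} && \inf\{s\ge0:\phi(\hat X_s)<L\}>T,\\
&\text{type III:} && \textstyle\max_{s\in[0,T]}\phi(\hat X_s)\ge L,\\
&\text{type IV:} && \inf\{s\ge0:\phi(\hat X_s)\ge L\}\le T.
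\end{aligned}
\end{equation}
In every case $0\le\F\le1$.

\subsection{Design goals}
\label{SS:goals}

Fix a tolerance $\epsilon\in(0,1)$. Run \eqref{eq:system} up to time $t$, and continue with the controller that defines $\F$. Forward invariance asks that, for each $t$,
\begin{equation}
\label{eq:FI}
\mP\big(X_s\in\C(L_t)\text{ for all }s\in[t,t+T_t]\big)\ge1-\epsilon .
\end{equation}
Forward convergence asks that, for each $t$,
\begin{equation}
\label{eq:FC}
\mP\big(X_s\in\C(L_t)\text{ for some }s\in[t,t+T_t]\big)\ge1-\epsilon .
\end{equation}
When $T_t=H-t$, all times may be restricted to $[0,H]$, since our argument for time $t$ involves only the interval $[0,t]$.

\section{Proposed Method}

We state and prove the theorem in subsection~\ref{SS:main}, and compare its hypotheses with the original ones in subsection~\ref{SS:compare}.

\subsection{Conditions to Assure Safety}
\label{SS:main}

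The drift of $\F$ at the state $y$ under the input $u$ is
\begin{equation}
\label{eq:drift}
\begin{aligned}
D_\F(y,u):={}&\big(\tilde f(y)+\tilde g(y)u\big)\cdot\nabla\F(y)\\
&+\tfrac12\tr\big(\tilde\sigma(y)\tilde\sigma(y)^\intercal\Hess\F(y)\big).
\end{aligned}
\end{equation}
The safety condition of~\cite{wang2021} is
\begin{equation}
\label{eq:condition}
D_\F(Z_t,U_t)\ge-\alpha\big(\F(Z_t)-(1-\epsilon)\big).
\end{equation}

\begin{theorem}
\label{thm:main}
Consider the closed loop \eqref{eq:system}--\eqref{eq:augmented} with $\F$ of any type in \eqref{eq:types}, and suppose, as in~\cite{wang2021}, that It\^o's lemma applies to $\F(Z_t)$. Let $\alpha:\R\to\R$ be concave (possibly linear) with $\alpha(0)\le0$, and let $c$ be its right derivative at $0$. If \eqref{eq:condition} holds at all times, then for every $t\in\R_+$,
\begin{equation}
\label{eq:bound}
\mE[\F(Z_t)]\ge1-\epsilon+e^{-ct}\big(\F(z)-(1-\epsilon)\big).
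\end{equation}
In particular, $\F(z)\ge1-\epsilon$ implies $\mE[\F(Z_t)]\ge1-\epsilon$ for all $t\in\R_+$.
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Put $V=\F-(1-\epsilon)$, so that $|V|\le1$. By concavity, $\alpha(v)\le\alpha(0)+cv\le cv$ for all $v\in\R$. Hence \eqref{eq:condition} gives
\begin{equation}
\label{eq:linear}
D_\F(Z_s,U_s)+cV(Z_s)\ge0 .
\end{equation}
The integrand in \eqref{eq:ito}, with $Y=Z$, is therefore non-negative, and
\begin{equation}
\label{eq:path}
e^{ct}V(Z_t)\ge V(z)+M_t\qquad\text{for all }t\in\R_+.
\end{equation}
Evaluating at $t\wedge\tau_k$, where $M$ has mean zero, yields
\begin{equation}
\label{eq:stopped}
\mE\big[e^{c(t\wedge\tau_k)}V(Z_{t\wedge\tau_k})\big]\ge V(z).
\end{equation}
The variable in brackets has absolute value at most $e^{|c|t}$. Letting $k\to\infty$, bounded convergence gives $e^{ct}\,\mE[V(Z_t)]\ge V(z)$, which is \eqref{eq:bound}.
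\end{proof}

\begin{corollary}
\label{cor:goals}
Under the assumptions of Theorem~\ref{thm:main}, let $\F(z)\ge1-\epsilon$. Then \eqref{eq:FI} holds if $\F$ has type I or II, and \eqref{eq:FC} holds if $\F$ has type III or IV.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{cor:goals})]
For the trajectory continued from time $t$, the event in \eqref{eq:types} implies the corresponding event in \eqref{eq:FI} or \eqref{eq:FC}. Its conditional probability given $Z_t$ is $\F(Z_t)$, so its probability is $\mE[\F(Z_t)]\ge1-\epsilon$.
\end{proof}

\subsection{Comparison with the original statement}
\label{SS:compare}

Theorem~1 of~\cite{wang2021} concludes that $\mE[\F(Z_t)]\ge1-\epsilon$ under the further hypotheses that $\alpha$ is increasing, that $\mE[\F(Z_t)]$ is differentiable in $t$, and that $\F(z)>1-\epsilon$. It is thus contained in Theorem~\ref{thm:main}, and its two corollaries are contained in Corollary~\ref{cor:goals}.

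\begin{remark}[Smoothness of $\F$]
The statement in~\cite{wang2021} lists only continuous differentiability of $\F$. However, \eqref{eq:drift} involves $\Hess\F$, and~\cite{wang2021} applies It\^o's lemma to $\F$ to identify $D_\F$ with the infinitesimal generator. We have made this standing assumption explicit. It holds whenever $\F$ is twice continuously differentiable, but our proof uses only the identity \eqref{eq:ito}. One could instead take $\F$ to be merely continuously differentiable and read $D_\F$ as the generator. Dynkin's formula in the original proof would then need a separate justification. The Appendix proves \eqref{eq:bound} under that reading as well, for a strong Markov closed loop.
\end{remark}

\begin{remark}[Omitting the stopping times]
The proof in~\cite{wang2021} rests on the identity $\frac{d}{dt}\mE[\F(Z_t)]=\mE[D_\F(Z_t,U_t)]$. Whenever this identity is granted, our argument ends one line after \eqref{eq:linear}:
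\[
\frac{d}{dt}\Big(e^{ct}\,\mE[V(Z_t)]\Big)
=e^{ct}\,\mE\big[D_\F(Z_t,U_t)+cV(Z_t)\big]\ge0 .
\]
The stopping times in \eqref{eq:stopped} serve only to avoid assuming the identity.
\end{remark}

\section{Example Use Case}

In the setting of Theorem~\ref{thm:main}, suppose that $\alpha(v)=cv$ and that the controller meets \eqref{eq:condition} with equality at all times. Then \eqref{eq:linear}--\eqref{eq:stopped} are equalities, and so is \eqref{eq:bound}.

The worst-case experiment of~\cite{wang2021} simulates a controller of this kind with $c=1$ and $\epsilon=0.1$. For any such continuous-time closed loop that satisfies the assumptions of Theorem~\ref{thm:main},
\[
\mE[\F(Z_t)]=0.9+e^{-t}\big(\F(z)-0.9\big).
\]
This is consistent with the values near $0.9$ reported there.

\section{Conclusion}

We proved the safety certificate of~\cite{wang2021} by bounding its concave rate function with a line and applying It\^o's lemma with an exponential weight. The argument treats all four types of safe probability at once, dispenses with the monotonicity and time-differentiability hypotheses, and bounds how fast the initial surplus of safe probability can be spent.

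\section*{Appendix: The Certificate in Generator Form}

Nothing above depends on this appendix. As in~\cite{wang2021}, define the generator by the pointwise limit
\[
A\F(y)=\lim_{h\downarrow0}\frac{\mE[\F(Z_h)\mid Z_0=y]-\F(y)}{h}.
\]
We use the strong Markov property of $Z$, whose filtration we denote by $(\mathcal F_t)$. This property holds for every time-homogeneous stochastic differential equation that has locally bounded coefficients and is well posed from each initial state~\cite[Theorem~5.4.20]{ks}. The supporting line and the weight stay the same, and It\^o's lemma is replaced by a standard exhaustion argument (compare~\cite{bb}).

\begin{proposition}
\label{prop:generator}
Let $Z$ be a time-homogeneous strong Markov process with continuous paths and $Z_0=z$. Let $\F$ be a continuous $[0,1]$-valued function for which $A\F$ exists everywhere, and let $\alpha$ and $c$ be as in Theorem~\ref{thm:main}. If, almost surely, $A\F(Z_s)\ge-\alpha(\F(Z_s)-(1-\epsilon))$ for all $s\in\R_+$, then \eqref{eq:bound} holds for all $t\in\R_+$.
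\end{proposition}

\begin{proof}[Proof (Proposition~\ref{prop:generator})]
Let $V=\F-(1-\epsilon)$. As in \eqref{eq:linear}, $A\F+cV\ge0$ along the path. Fix $t,\delta>0$ and put $G_s=e^{cs}V(Z_s)+\delta s$. Call a stopping time $\rho\le t$ \emph{good} if $\mE[G_\rho]\ge G_0$.

Start with $\rho_0=0$. Among the good times that are at least $\rho_{k-1}$, choose $\rho_k$ with mean within $1/k$ of the supremum. The increasing limit $\tau$ is good by bounded convergence. Any good $\rho\ge\tau$ satisfies $\mE[\rho]\le\mE[\rho_k]+1/k$ for all $k$, and so equals $\tau$ almost surely.

Let $\Delta_j=\mE[G_{\tau+1/j}\mid\mathcal F_\tau]-G_\tau$. By the strong Markov property, almost surely,
\[
\lim_{j\to\infty}j\Delta_j=e^{c\tau}(A\F+cV)(Z_\tau)+\delta>0 .
\]
Thus the events $B_j=\{\tau+1/j\le t,\ \Delta_j\ge0\}\in\mathcal F_\tau$ cover $\{\tau<t\}$ up to a null set. The stopping time that equals $\tau+1/j$ on $B_j$ and $\tau$ elsewhere is good, so $\mP(B_j)=0$. Hence $\tau=t$ almost surely and $\mE[G_t]\ge G_0$. Letting $\delta\downarrow0$ gives \eqref{eq:bound}.
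\end{proof}

\end{document}
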